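# Convergence of Gradient Descent Stochastic Algorithms for Min-Max-Plus Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves convergence of sample-path gradient descent for the cycle time of an arbitrary min-max-plus discrete event system. Convexity, regeneration, stability, irreducibility, and differentiability of the limiting function are not assumed. The durations that depend on the parameter must have densities and be independent given an ergodic environment. The main result is a law of large numbers for the estimates of infinitesimal perturbation analysis, valid at all parameter values simultaneously. Their limits lie in a deterministic polytope, spanned by one vector for each bottleneck subnetwork, and this polytope obeys the chain rule along every Lipschitz curve. Under a saturation condition, the cycle time is continuously differentiable and the estimates converge uniformly. Without densities, the estimates can have the wrong sign on a dense set, even though the limiting function is linear.

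**Key Words.** Gradient descent, infinitesimal perturbation analysis, min-max-plus systems, uniform laws of large numbers, conservative fields.

## 1. Introduction

A standard way to optimize the steady state of a discrete event system is to simulate it over increasing horizons, differentiate the output by infinitesimal perturbation analysis (IPA), and take gradient steps. Shapiro and Wardi (Ref. 1) proved that this works with probability one (w.p.1), however slowly the horizons grow, in two situations. In one, the sample functions are convex. In the other, their generalized gradients converge uniformly to a continuous limit, which was verified for systems whose derivative process regenerates. Many systems fit neither description. We remove both hypotheses for the cycle time, or reciprocal throughput, of any system whose event times obey a fixed recursion built from min, max, and plus.

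Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. A *network* on the nodes $[m]=\{1,\dots,m\}$ is a recursion

$$X_t(\theta)=F(X_{t-1}(\theta),w_t(\theta)),\qquad X_0=0\in\mathbb R^m, \tag{1}$$

where $w_t(\theta)\in\mathbb R^q$ is a random vector of durations. Each $F_i(x,w)$ is formed by finitely many minima and maxima from terms $x_j+\ell_e(w)$, with $\ell_e$ linear. We regard such a term as an arc $e$ from $j$ to $i$. Recursions of this type describe forks, joins, blocking, and parallel servers (Refs. 2 and 3). Given a continuously differentiable cost $c$, the approximating and limiting functions are

$$f_n(\theta)=c(\theta)+X_{n,1}(\theta)/n,\qquad f(\theta)=\lim_{n\to\infty}f_n(\theta).$$

For example, take a closed cycle of first-come-first-served stations, where station $j$ has $s_j$ servers and initially holds $s_j$ customers. One step of the recursion is

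$$x_j\mapsto\operatorname{sort}\big(\max(x_{j,1},x_{j-1,1})+w_j,\ x_{j,2},\dots,x_{j,s_j}\big), \tag{2}$$

where sorting is in increasing order and $x_{j,1}$ is the current departure time from station $j$. Sorting destroys convexity. With bounded service times, a station may never idle, so the derivative process need not regenerate.

A path $(e_t)$ through nodes $(i_t)$ is *critical* if, at each step,

$$X_{t,i_t}(\theta)=X_{t-1,i_{t-1}}(\theta)+\ell_{e_t}(w_t(\theta)).$$

Let $G_n(\theta)$ be the convex hull of the vectors

$$\nabla c(\theta)+n^{-1}\sum_{t=1}^n\nabla_\theta\,\ell_{e_t}(w_t(\theta))$$

over the critical paths ending at node 1 at time $n$. This set contains the IPA estimate, however ties are broken. At interior points of $\Theta$, it also contains the Clarke generalized gradient $\partial f_n(\theta)$. We study the algorithm of Ref. 1, with the projection $\Pi$ onto $\Theta$ added:

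$$\theta_{k+1}=\Pi(\theta_k-a_kg_k),\qquad g_k\in G_{n_k}(\theta_k). \tag{3}$$

All iterations use the same input sequence, and $n_k,a_k,g_k$ may depend on it in any way.

Let us place the results among earlier work. Steady-state consistency of IPA has mainly been obtained from convexity (Refs. 4–6), from regeneration (Refs. 1 and 7), or from coupling in max-plus linear systems (Ref. 8). Even a convex limiting function can be nondifferentiable on a dense set (Ref. 9). For averages of independent Lipschitz functions, Tian and Royset (Ref. 10) proved uniform laws for subdifferentials under separability or definability conditions. Le (Ref. 11) proved graphical convergence for ergodic averages of a fixed set-valued integrand. These results do not cover (1), where the contribution of one step to the derivative depends on the whole trajectory. Bolte, Pauwels, and Vaiter (Ref. 12) pass to the limit in derivatives of nonsmooth recursions, but under a contraction hypothesis. The recursion (1) is only nonexpansive, and its coordinates can drift apart.

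Our proof decomposes a long critical path into stationary paths of subnetworks. A fluid model, in the spirit of Ref. 13, shows that only subnetworks running at the observed rate occur. We then prove that all stationary paths of one subnetwork have the same mean derivative. This is analogous to the theorem of Aizenman and Wehr (Ref. 14) that continuous disorder prevents phase coexistence in low dimensions. Our argument is different: it rests on a random counterpart of the finiteness of limit sets of nonexpansive maps in polyhedral norms (Ref. 15).

Section 2 gives a deterministic convergence theorem for (3) under a chain-rule assumption. Section 3, the main part of the paper, proves this assumption for all networks. Section 4 gives two counterexamples that delimit the result, and Section 5 concludes.

## 2. Convergence Results

In this section the realization is fixed. Let $D(\theta)$ be the convex hull of all limits of sequences $g_j\in G_{n_j}(\vartheta_j)$ with $n_j\to\infty$ and $\vartheta_j\to\theta$.

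**Assumption 2.1.** The function $f$ is Lipschitz on $\Theta$, and the sets $G_n(\theta)$ lie in a common ball $\mathbb B$ centered at 0.

**Assumption 2.2.** For every Lipschitz curve $\gamma$ in $\Theta$ and almost every $s$,

$$(f\circ\gamma)'(s)=v^T\gamma'(s),\qquad\text{for all }v\in D(\gamma(s)). \tag{4}$$

**Assumption 2.3.** $n_k\to\infty$, $a_k>0$, $a_k\|g_k\|\to0$, and $\sum_k a_k=\infty$.

The map $D$ has nonempty convex values and a compact graph. Thus Assumption 2.2 says that it is a conservative field for $f$ (Ref. 16). With $N_\Theta$ denoting the normal cone, put

$$S=\{\theta\in\Theta:0\in D(\theta)+N_\Theta(\theta)\}.$$

The next theorem follows the established differential inclusion method (Refs. 17–19). We include the proof to cover the stepsize conditions of Ref. 1.

**Theorem 2.1.** Let Assumptions 2.1–2.3 hold.

(i) For every open $O\supset S$,
$$\sum_{k\le K}a_k\mathbf 1\{\theta_k\notin O\}\Big/\sum_{k\le K}a_k\to0.$$

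(ii) If $f(S)$ has empty interior, then $f(\theta_k)$ converges and all accumulation points of $\{\theta_k\}$ lie in $S$. This hypothesis always holds when $d=1$.

**Proof.** Let $\Gamma=D+(N_\Theta\cap\mathbb B)$ and $h(\theta)=\operatorname{dist}(0,\Gamma(\theta))$. The function $h$ is lower semicontinuous and vanishes exactly on $S$. Interpolate the iterates linearly, giving step $k$ the duration $a_k$. The resulting path $\theta(t)$ has velocity $-g_k-\nu_k$, with $\nu_k\in N_\Theta(\theta_{k+1})\cap\mathbb B$. Hence $(\theta(t),-\theta'(t))$ approaches the graph of $\Gamma$.

By the Arzelà–Ascoli theorem and Mazur's lemma, translates $\theta(T_j+\cdot)$ with $T_j\to\infty$ have limit curves, and each limit curve satisfies $-\gamma'\in\Gamma(\gamma)$ almost everywhere. Normal vectors are orthogonal to $\gamma'$ wherever it exists. So (4) gives

$$(f\circ\gamma)'=-\|\gamma'\|^2\le-h(\gamma)^2. \tag{5}$$

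On a closed set $C\subset\Theta\setminus S$, the function $h$ has a positive lower bound. By (5), limit curves spend at most some fixed time $\tau$ in $C$. Thus, for every $T$ and all large $t$, the path spends at most $\tau+1$ in $C$ during $[t,t+T]$. Taking for $C$ a relative neighborhood of $\Theta\setminus O$ proves (i).

If $f(\theta(t))$ does not converge, choose $\alpha<\beta$ strictly between its lower and upper limits, with $\alpha\notin f(S)$. Take $T_j\to\infty$ to be last visits to $\alpha$ before visits to $\beta$. A limit curve has $f(\gamma(0))=\alpha$, and $f\circ\gamma\ge\alpha$ on an initial interval. By (5), $\gamma(0)\in S$, a contradiction. So $f$ is constant on limit curves, and (5) places every accumulation point in $S$.

For $d=1$, (4) gives $f'=0$ almost everywhere on $S$. Hence $f(S)$ is null. □

## 3. Law of Large Numbers for the Generalized Gradients

Put $R=F(\cdot,0)$. This map commutes with nondecreasing transformations applied to all coordinates. It is therefore determined by its action on $\{0,1\}^m$, and $R^{2p}=R^p$ for some $p\ge1$. We assume the following.

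**Assumption 3.1.** The durations are $w_{t,r}(\theta)=\psi_r(\theta,\eta_t,U_{t,r})$, with $\psi_r$ measurable. The environment $\eta=(\eta_t)_{t\in\mathbb Z}$ takes values in a Polish space, is stationary, and is ergodic under the $p$th power of the shift. The $U_{t,r}$ are independent uniform variables, independent of $\eta$.

**Assumption 3.2.** Each $\psi_r$ is continuously differentiable in $\theta$, and
$$\mathbb E\sup_{\theta\in\Theta}\big(|w_{1,r}(\theta)|+\|\nabla w_{1,r}(\theta)\|\big)<\infty.$$

**Assumption 3.3.** For all $\theta$ and $r$, the measure $\mathbb P\{w_{1,r}(\theta)\in du,\ \nabla w_{1,r}(\theta)\ne0\mid\eta\}$ is absolutely continuous w.p.1.

Durations that do not depend on $\theta$ may thus be deterministic, discrete, or correlated through the environment.

Grouping $p$ steps into one gives another network satisfying these assumptions. We therefore take $R^2=R$. For general $p$, the definitions below refer to the grouped network, with rates and slopes divided by $p$. The reduction is completed in the proof of Theorem 3.1.

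A *cut* is a set $A\subset[m]$ with $R\mathbf 1_A=\mathbf 1_A$. The cuts $\varnothing$ and $[m]$ are called trivial. Two cuts $A\subsetneq B$ define a *subnetwork* $I=(A,B)$ on the nodes $B\setminus A$, a set that we also denote by $I$. Its map $F^I$ is obtained by setting the coordinates in $A$ to $+\infty$ and those outside $B$ to $-\infty$. Its arcs are all arcs with both ends in $I$. It is itself a network, whose cuts correspond to the cuts between $A$ and $B$.

Write $\omega_t=(\eta_t,U_t,w_t(\cdot))$ for the input, with the $C^1$ topology on the last entry, and $\sigma$ for the shift of $\omega=(\omega_t)$. A *regime* of $I$ at $\theta$ is a stationary ergodic sequence $(\omega_t,Y_t,e_t)$, on some extension of the probability space, such that $(e_t)$ is a path in $I$ through nodes $(i_t)$, $Y_t\in\mathbb R^I$, and

$$Y_t=F^I(Y_{t-1},w_t(\theta))-\ell_{e_t}(w_t(\theta))\mathbf 1,\qquad Y_{t,i_t}=0. \tag{6}$$

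A regime is thus a stationary critical path, together with the state as seen from that path. Its *rate* is $\mathbb E\ell_{e_1}(w_1(\theta))$, and its *slope* is $\mathbb E\nabla_\theta\ell_{e_1}(w_1(\theta))$. Call $I$ a *bottleneck* at $\theta$ if it has a regime of rate $f(\theta)-c(\theta)$.

**Theorem 3.1.** Let Assumptions 3.1–3.3 hold.

(i) W.p.1, $f_n$ converges uniformly to a deterministic Lipschitz function $f$.

(ii) All regimes of a subnetwork $I$ at $\theta$ have the same slope $v_I(\theta)$. Hence
$$\mathcal B(\theta)=\nabla c(\theta)+\operatorname{conv}\{v_I(\theta):I\text{ is a bottleneck at }\theta\}$$
is a deterministic polytope with fewer than $3^m$ vertices.

(iii) W.p.1, $D(\theta)\subset\mathcal B(\theta)$ for all $\theta\in\Theta$.

(iv) The chain rule (4) holds with $\mathcal B$ in place of $D$. Moreover, $\mathcal B(\theta)=\{\nabla f(\theta)\}$ for almost every $\theta$, and $\partial f(\theta)\subset\mathcal B(\theta)$ at every interior point.

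Combining this with Theorem 2.1 gives the convergence result.

**Corollary 3.1.** Under Assumptions 3.1–3.3, w.p.1, the conclusions of Theorem 2.1 hold for every run of (3) satisfying Assumption 2.3. They hold also with $S$ replaced by the deterministic set $\{\theta:0\in\mathcal B(\theta)+N_\Theta(\theta)\}$.

The proof of Theorem 3.1 uses six lemmas, all of which apply to subnetworks as well. Fix $\theta$, and let $F_{s,t}(x)$ be the state at time $t$ when the state at time $s$ is $x$. States carry the supremum norm, and $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$. Put

$$\kappa_t=\max_e\sup_{\vartheta\in\Theta}\big(|\ell_e(w_t(\vartheta))|+\|\nabla_\vartheta\ell_e(w_t(\vartheta))\|\big),\qquad K_{s,t}=\sum_{s<u\le t}\kappa_u,\qquad b=1+2\mathbb E\kappa_1.$$

The closed cone $\Sigma=\{x:Rx=x\}$ consists of the vectors whose upper level sets are all cuts. Each level set of such a vector is a subnetwork. The *gap* of $x$ at a nontrivial cut $M$ is $\min_{i\in M}x_i-\max_{i\notin M}x_i$. We use three elementary facts.

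**(F1)** The map $F_{s,t}$ is monotone and commutes with addition of constants. It is nonexpansive for the norm and for sp, and it is $K_{s,t}$-Lipschitz in $\theta$.

**(F2)** Since $\|F(x,w_t)-Rx\|\le\kappa_t$, the state after step $t$ is within $\kappa_t$ of $\Sigma$. Also, $\|F_{s,t}(x)-x\|\le K_{s,t}$ for $x\in\Sigma$.

**(F3)** If the gap at $M$ at time $s$ exceeds $2K_{s,t}$, then up to time $t$ the two sides evolve as $(\varnothing,M)$ and $(M,[m])$, and no critical arc joins them.

To see (F3), consider one step. The terms coming from $M$ lie above some level, and the others lie below it. Since $M$ is a cut, $F_i$ lies above this level exactly when $i\in M$. Sending the terms on the other side to infinity therefore leaves $F_i$ unchanged. The gap decreases by at most $2\kappa_{s+1}$, and induction finishes the argument.

By Kingman's theorem, the largest and smallest coordinates of $F^I_{0,n}(0)/n$ converge w.p.1 and in mean to constants $\lambda^+(I)$ and $\lambda^-(I)$ (Ref. 20). We omit $I$ for the whole network. Existence of cycle times is studied more generally in Refs. 21 and 22; we prove the version needed here.

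**Lemma 3.1.** For every nontrivial cut $M$,

$$\lambda^+\le\max\{\lambda^+(\varnothing,M),\lambda^+(M,[m])\},\qquad \lambda^-\ge\min\{\lambda^-(\varnothing,M),\lambda^-(M,[m])\}. \tag{7}$$

Moreover, $X_n/n$ converges w.p.1 and in mean to a deterministic vector $\chi\in\Sigma$.

**Proof.** Subadditivity gives $\lambda^+\le L^{-1}\mathbb E\max_i(F_{0,L}(z)-z)_i$ for all $z$ and $L$. Take $z=bL\mathbf 1_M$ and let $L\to\infty$. Fact (F3) applies with probability tending to one, and (F2) gives uniform integrability. This proves the first inequality, and the second is symmetric.

Let $v$ differ from all the numbers $\lambda^\pm(I)$. We show by induction on $m$ that some cut $M$ satisfies

$$\lambda^-(\varnothing,M)>v>\lambda^+(M,[m]), \tag{8}$$

where a condition on an empty piece is void. If $\lambda^->v$ or $\lambda^+<v$, a trivial cut will do. Suppose that $\lambda^-<v<\lambda^+$. If a nontrivial cut $M'$ has $\lambda^-(\varnothing,M')>v$, apply the induction hypothesis to $(M',[m])$ and use (7).

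Otherwise, the induction hypothesis gives $\lambda^+(\varnothing,M')<v$ for every nontrivial $M'$. The spread of $X_n$ grows linearly. By (F2), for some $\epsilon>0$ and with probability tending to one, $X_n$ has a gap exceeding $b\epsilon n$ at some nontrivial cut. By (F3), with probability tending to one, its maximum increases by at most $v\epsilon n$ in the next $\lfloor\epsilon n\rfloor$ steps. This contradicts $\lambda^+>v$ and proves (8).

By monotonicity, w.p.1, $\liminf X_{n,i}/n>v$ on $M$ and $\limsup X_{n,i}/n<v$ off $M$. Letting $v$ range over a countable dense set gives a deterministic limit. The remaining assertions follow from (F2). □

We write $\chi^I$ for the corresponding vector of a subnetwork.

**Lemma 3.2.** There is a semigroup of nonexpansive maps $\Phi_t:\Sigma\to\Sigma$, commuting with addition of constants and having $\mathbb E\kappa_1$-Lipschitz trajectories, with the following properties.

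(a) If a level set $I$ of $x$ is at distance at least $bT$ from the other coordinates, then $\Phi_t(x)=x+t\chi^I$ on $I$ for $t\le T$.

(b) If $J$ is a level set of $\chi$, then $\chi^J=\chi|_J$.

(c) The error $E_L=\sup_{x\in\Sigma}\|F_{0,L}(x)-\Phi_L(x)\|$ satisfies $\mathbb EE_L=o(L)$.

**Proof.** Define $\Phi_t(x)$ as the limit in probability of $n^{-1}F_{0,\lfloor nt\rfloor}(nx)$, as the real number $n$ tends to infinity. By (F3) and Lemma 3.1, this limit exists and is deterministic for small $t$, and it has the form (a) on $I$.

By (F2), the scaled trajectories are asymptotically Lipschitz, with limits in $\Sigma$. So existence on $[0,T)$ implies existence at $T$. By (F1) and stationarity, the limit at $T+h$ is $\Phi_h(\Phi_T(x))$ whenever the latter exists. This gives the semigroup for all times. For (b), note that $\Phi_t(0)=t\chi$ and apply (a) at $x=\chi$.

By scaling,
$$E_L/L=\sup_{x\in\Sigma}\|L^{-1}F_{0,L}(Lx)-\Phi_1(x)\|.$$
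Shorten to $b$ every gap of $x$ that exceeds $b$. By (F3), this changes neither $\Phi_1(x)-x$ nor, when $2K_{0,L}<bL$, the vector $F_{0,L}(Lx)-Lx$. The supremum is then over a compact set modulo constants. A finite net and nonexpansiveness give convergence to zero in probability. The bound $E_L\le K_{0,L}+L\mathbb E\kappa_1$ gives (c). □

Call a subnetwork $I$ *fast* if $\lambda^+(I)>\lambda^+$. Such a subnetwork can be catching up with the coordinates above it. The next lemma measures how long this can last.

**Lemma 3.3.** There are a constant $C$ and a $C$-Lipschitz function $V:\Sigma\to[0,\infty)$ such that $V(\Phi_t(x))=(V(x)-t)^+$. Moreover, $V(x)\ge T$ whenever $x$ has a fast level set at distance at least $bT$ from the other coordinates.

**Proof.** Choose $\delta>0$ such that every fast $I$ has $\lambda^+(I)\ge\lambda^++\delta$. Let $z(x)$ be the lowest value taken by $x$ on a fast level set, with $z(x)=\infty$ if there is none. Put $Q=\{z=\infty\}$, and note that $0\in Q$.

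If $x'\in\Sigma$ is near $x$, each level set of $x$ is a union of consecutive level sets of $x'$. By (7), a fast one contains a fast one. Thus $z$ is upper semicontinuous and $Q$ is closed.

For small $h>0$, the level sets of $\Phi_h(x)$ are the level sets of the vectors $\chi^I$, where $I$ runs over the level sets of $x$. By Lemma 3.2(b), a fast one moves at speed at least $\lambda^++\delta$ and comes from a fast $I$. Therefore $z(\Phi_h(x))\ge z(x)+(\lambda^++\delta)h$. Together with upper semicontinuity, this shows that

$$t\mapsto z(\Phi_t(x))-(\lambda^++\delta)t\quad\text{is nondecreasing}. \tag{9}$$

In particular, $Q$ is invariant. Along a trajectory in $Q$, every coordinate has derivative at most $\lambda^+$.

Let $y\in Q$. As long as $\Phi_t(x)\notin Q$, the number $z(\Phi_t(x))$ is within $\|x-y\|$ of some coordinate of $\Phi_t(y)$. By (9), a given coordinate can play this role for a time at most $2\|x-y\|/\delta$. The hitting time $V(x)=\inf\{t:\Phi_t(x)\in Q\}$ consequently satisfies

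$$V(x)\le C\operatorname{dist}(x,Q),\qquad C=2m/\delta.$$

It follows that $V(x')\le V(x)+V(\Phi_{V(x)}(x'))\le V(x)+C\|x-x'\|$. Invariance of $Q$ gives the identity for $V$. Finally, if $I$ is fast and isolated as in the statement, the top level set of $\chi^I$ is a fast level set of $\Phi_t(x)$ for $0<t\le T$. □

We turn to stationary solutions. Let $H=\mathbb R^m/\mathbb R\mathbf 1$, with the norm sp.

**Lemma 3.4.** Let $(\omega_t,y_t)$ be stationary and ergodic, with $y_t=F(y_{t-1},w_t(\theta))$ in $H$.

(a) The sequence $(U_t)_{t\ge1}$ is independent of $(y_0,\eta,(U_t)_{t\le0})$.

(b) W.p.1, the conditional law $\mu_\omega$ of $y_0$ given $\omega$ has finite support $\mathcal Y(\omega)$, and $F_{0,1}$ maps $\mathcal Y(\omega)$ bijectively onto $\mathcal Y(\sigma\omega)$.

**Proof.** (a) Let $\varphi$ be bounded and Lipschitz on $H$. Let $g$ be a bounded function of $(\eta,(U_t)_{t\le0})$, and $h$ a bounded centered function of $U_1,\dots,U_k$. For fixed $z$, the variables $\varphi(F_{0,t}(z))\,(gh)(\sigma^t\omega)$ are bounded martingale differences along each residue class modulo $k$. Their averages tend to zero w.p.1, for all $z$ in a countable dense set. By (F1), the same holds for $z=y_0$. Stationarity gives $\mathbb E[\varphi(y_0)gh]=0$, which proves (a).

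(b) The map $F_{0,1}$ carries $\mu_\omega$ to $\mu_{\sigma\omega}$. The quantity
$$\iint\arctan\operatorname{sp}(y-y')\,d\mu_\omega(y)\,d\mu_\omega(y')$$
cannot increase under this map, and its expectation is unchanged. Hence $F_{0,1}$ is an isometry of the support $\mathcal Y(\omega)$ onto $\mathcal Y(\sigma\omega)$.

We next use Gromov's reconstruction argument (Ref. 23). For $y\in\mathcal Y(\omega)$, consider the law of the matrix of distances among $y,z_1,z_2,\dots$, where the $z_i$ are independent samples from $\mu_\omega$. This law is invariant under the dynamics of $(\omega,y)$, so it is constant by ergodicity. For $\mu_\omega$-almost all $y,y'$, the two sample sequences can therefore be coupled to have the same matrix. Both sequences are dense and equidistributed. Matching them yields a measure-preserving isometry of $\mathcal Y(\omega)$ taking $y$ to $y'$.

Balls of a given radius about almost all points thus have the same positive mass, so $\mathcal Y(\omega)$ is compact. Its group of measure-preserving isometries is compact and has a dense orbit. This group is therefore transitive. Call a compact set $\mathcal Y\subset H$ with a probability measure $\mu$ *homogeneous* if it has this property. It remains to prove that homogeneous sets are finite.

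Suppose that $\mathcal Y$ has diameter $\Delta>0$, and put
$$Z(y)=\{y'\in\mathcal Y:\operatorname{sp}(y-y')=\Delta\}.$$
The norm is the maximum of the functionals $y\mapsto y_i-y_j$. So $Z(y)$ is the union of the sets of minimizers of those functionals that have oscillation $\Delta$ on $\mathcal Y$ and are maximal at $y$. Thus $Z$ takes at most $N=2^{m^2}$ values. Partition $\mathcal Y$ into cells according to the value of $Z$.

The group permutes the cells transitively, and each cell is an orbit of the stabilizer of a closed set $Z(y)$. The cells are therefore compact, congruent, homogeneous under the conditional measure, and of mass at least $1/N$. Since $y'\in Z(y)$ is equivalent to $y\in Z(y')$, each $Z(y)$ is a union of cells, and it is nonempty by transitivity. Two independent points are thus at distance $\Delta$ with probability at least $1/N$. Consequently,

$$\text{some functional }y_i-y_j\text{ takes two distinct values, each with probability at least }\epsilon=1/(Nm^2). \tag{10}$$

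Repeat the construction within each cell. This gives nested finite partitions, whose cells at stage $j$ have a common diameter $\Delta_j$. Suppose that all $\Delta_j$ are positive. Along a nested sequence of cells, choose in the $j$th cell a point at distance $\Delta_j$ from every point of the next cell. Compactness forces $\Delta_j\to0$, so the partitions generate the Borel sets.

Let $\tau(y)$ list the values $y_i-y_j$, replacing by a fixed symbol each value that is not an atom of the corresponding law under $\mu$. The variable $\tau$ takes countably many values. By martingale convergence, for almost every $y$, the conditional probability of $\{\tau=\tau(y)\}$ in the cell containing $y$ tends to one. But (10), applied in that cell, bounds it by $1-\epsilon$. Hence some $\Delta_j$ is zero, and $\mathcal Y$ is finite. □

The following lemma is the only place where Assumption 3.3 is used.

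**Lemma 3.5.** Any two regimes of the same network at $\theta$ have the same slope.

**Proof.** *Step 1: a common stationary solution.* Couple the regimes $(Y_t,e_t)$ and $(Y'_t,e'_t)$ independently given $\omega$, and pass to an ergodic component. Almost every component has the original marginals, because these are ergodic.

Let $x_t=F_{0,t}(Y_0)$ and $x'_t=F_{0,t}(Y'_0)$. By (F1), $\max_i(x_t-x'_t)_i$ is nonincreasing and bounded below. By (6), its decrements form a stationary sequence, so they vanish. It follows that
$$y_t=\big(Y_t-\max_i(Y_t-Y'_t)_i\,\mathbf 1,\ Y'_t\big)\pmod{\mathbb R\mathbf 1}$$
is a stationary ergodic solution for two copies of the network driven by the same durations. Both paths are critical for it. We apply Lemma 3.4 to this doubled network, and denote the nodes of the two paths by $i_t$ and $i'_t$.

*Step 2: a formula for the difference of the slopes.* Fix $r$, and put $\xi=w_{1,r}(\theta)$ and $\dot\xi=\nabla w_{1,r}(\theta)$. Let $\zeta_s(u)\in H$ be the state reached at time $s$ from $y_0$ when $\xi$ is replaced by $u$. These curves have a common deterministic Lipschitz constant. They are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $y_0$, $\eta$, and all the uniform variables except $U_{1,r}$. By Lemma 3.4(a), $U_{1,r}$ is independent of $\mathcal G$.

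Choose a representative of $y_0$. Each coordinate at time $s$ is then a continuous selection among finitely many affine functions of $u$, one for each path. Outside a finite $\mathcal G$-measurable set of values of $u$, functions that agree at $u$ have equal slopes. By Assumption 3.3, $\xi$ avoids this set w.p.1 on $\{\dot\xi\neq0\}$.

Write $\zeta_s^{ij}$ for the difference of coordinates $i$ and $j$. On $\{i_s=i,\ i'_s=j,\ \dot\xi\ne0\}$, the coefficient of $w_r$ in $\ell_{e_1}-\ell_{e'_1}$ is therefore $(\zeta_s^{ij})'(\xi)$. For every $s\ge1$, the difference of the two slopes is thus the sum over $r,i,j$ of

$$\mathbb E\big[\mathbf 1\{i_s=i,\ i'_s=j\}\,(\zeta_s^{ij})'(\xi)\,\dot\xi\big]. \tag{11}$$

It suffices to show that (11) tends to zero as $s\to\infty$.

By Lemma 3.4(b), $(\omega,y_0)$ and $(\omega,y_s)$ determine each other. Conditioning on them replaces the indicator by $\varphi(\sigma^s\omega,y_s)$, where $\varphi$ takes values in $[0,1]$ and does not depend on $s$. Approximate $\varphi$ in $L^1$ by functions with values in $[0,1]$ that depend on finitely many inputs and are uniformly Lipschitz in $y$. Since $\dot\xi$ is integrable, the error in (11) is small uniformly in $s$. So we may assume that $\varphi$ has this form.

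For large $s$, the function $\varphi(\sigma^s\omega,\cdot)$ is $\mathcal G$-measurable. Then (11) is the expectation of

$$J_s=\int\varphi(\sigma^s\omega,\zeta_s(u))\,(\zeta_s^{ij})'(u)\,\beta(u)\,du,\qquad \beta(u)\,du=\mathbb E[\dot\xi;\ \xi\in du\mid\eta].$$

The density $\beta$ exists by Assumption 3.3, and $\mathbb E\int\|\beta\|<\infty$. The measure $\|\beta(u)\|\,du$ is absolutely continuous with respect to the conditional law $\nu$ of $\xi$ given $\eta$.

*Step 3: resampling.* Obtain $\omega^*$ from $\omega$ by replacing $U_{1,r}$ with an independent copy, and let $\xi^*$ be the new duration. The pairs $(\omega^*,y_0)$ and $(\omega,y_0)$ have the same law. Hence $\zeta_s(\xi^*)\in\mathcal Y(\sigma^s\omega^*)$ w.p.1.

The random finite set $\mathcal Y$ can be approximated in probability, in the Hausdorff metric, by functions of finitely many inputs. For large $s$, such a function takes the same value at $\sigma^s\omega$ and $\sigma^s\omega^*$. Therefore $\operatorname{dist}(\zeta_s(\xi^*),\mathcal Y(\sigma^s\omega))\to0$ in probability. Every subsequence has a further subsequence along which, w.p.1,

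$$\operatorname{dist}(\zeta_s(u),\mathcal Y(\sigma^s\omega))\to0,\qquad\text{for }\nu\text{-almost every }u. \tag{12}$$

Fix such an outcome, and let $k$ be the common cardinality of the sets $\mathcal Y(\sigma^s\omega)$. From any further subsequence, extract one along which $\zeta_s-\zeta_s(0)$ and $\varphi(\sigma^s\omega,\zeta_s(\cdot))$ converge locally uniformly. Let $\zeta$ be the first limit. Among any $k+1$ points satisfying (12), two have the same value of $\zeta$. So $\zeta$ takes at most $k$ values on a set of full $\nu$-measure.

A Lipschitz function has zero derivative almost everywhere on each level set. Thus $\zeta'=0$ almost everywhere on $\{\beta\ne0\}$. The bounded derivatives $\zeta'_s$ converge weak* to $\zeta'$, so $J_s\to0$ along the extracted sequence. It follows that $J_s\to0$ w.p.1 along the subsequence in (12). By dominated convergence, (11) tends to zero. □

Call $\omega$ *generic* if the empirical laws of $\sigma^t\omega$, $1\le t\le n$, converge weakly to $\mathbb P$ and $K_{0,n}/n\to\mathbb E\kappa_1$. This event has probability one and does not involve $\theta$. On it, $\kappa_1$ is uniformly integrable under the empirical laws.

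**Lemma 3.6.** Let $\omega$ be generic, $\theta_k\to\theta$, and $n_k\to\infty$. For each $k$, take a trajectory $X_t$ at $\theta_k$ on $[t_0,n_k]$, with $t_0$ fixed, and a critical path. Put $Y_t=X_t-X_{t,i_t}\mathbf 1$, viewed in $[-\infty,\infty]^m$. Along a subsequence, the empirical laws of the shifts of $(\omega_t,Y_t,e_t)$ converge to a mixture of regimes at $\theta$ of subnetworks $(A,B)$, extended by $+\infty$ on $A$ and $-\infty$ off $B$. The average weight of the path and the average gradient of its weights converge to the mean rate and mean slope of this mixture.

**Proof.** The empirical laws are tight, and their limits are stationary. The map $F$ is continuous on $[-\infty,\infty]^m\times\mathbb R^q$. So (6), with $F$ in place of $F^I$, holds in the limit.

The indicators of $\{i:Y_{t,i}=+\infty\}$ and $\{i:Y_{t,i}>-\infty\}$ evolve by $R$. Since $R^2=R$, these sets are cuts and do not depend on $t$. They are therefore constant on each ergodic component. Almost every component has input law $\mathbb P$, because $\mathbb P$ is ergodic, and so it is a regime. The last assertion follows from continuity and the uniform integrability of $\kappa_1$. □

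**Proof of Theorem 3.1.** Part (i) follows from Lemma 3.1 on a countable dense set and the Lipschitz bound in (F1). In fact, $X_n(\theta)/n\to\chi(\theta)$ uniformly w.p.1. Part (ii) is Lemma 3.5.

Note also that adding the accumulated path weight to a regime of $I$ gives a trajectory of $I$. Hence all coordinates of $\chi^I$ equal the rate of the regime.

(iii) Fix a generic $\omega$ for which $X_n/n\to\chi$ uniformly. Let $\theta_k\to\theta$ and $n_k\to\infty$, and take critical paths at $\theta_k$ ending at node 1 at time $n_k$. By convexity of $\mathcal B(\theta)$, it suffices to treat limits of their gradients.

Let $J$ be the level set of $\chi(\theta)$ containing node 1. There is $t_0$ such that, for large $k$ and all $t\ge t_0$, the level sets of $\chi(\theta)$ are separated in $X_t(\theta_k)$ by gaps exceeding $2\kappa_{t+1}$. From time $t_0$ on, (F3) shows that the paths stay in $J$ and that $J$ evolves as a subnetwork, from a bounded state. We may thus replace the network by $J$. By Lemma 3.2(b), we then have $\lambda^+=\chi_1(\theta)$.

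Apply Lemma 3.6. The mixture has mean rate $\lambda^+$. We show that it gives no mass to fast subnetworks. Let $V$ and $E_L$ be defined at $\theta$, and put $V_t=V(RX_t(\theta_k))$. For $t>t_0$, (F1), (F2), and Lemma 3.3 give

$$V_{t+L}\le V_t-L\,\mathbf 1\{V_t\ge L\}+C\big(2\kappa_t+E_L(\sigma^t\omega)+\|\theta_k-\theta\|K_{t,t+L}\big).$$

The function $E_L$ is continuous in the input and bounded by $K_{0,L}+L\mathbb E\kappa_1$. Its averages therefore converge to $\mathbb EE_L$ for our fixed $\omega$, whatever $\theta$ is. Summing over $t$ and using $V\ge0$, we obtain

$$\limsup_{k\to\infty}\frac1{n_k}\#\{t_0<t\le n_k:V_t\ge L\}\le\frac{C(2\mathbb E\kappa_1+\mathbb EE_L)}{L}. \tag{13}$$

Suppose that a fast subnetwork $I=(A,B)$ has positive mass. Then there are $r,\rho>0$ such that, for every $T$ and all large $k$, the open conditions

$$|Y_t|<r\text{ on }I,\qquad Y_t>r+bT\text{ on }A,\qquad Y_t<-r-bT\text{ off }B$$

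hold at a fraction at least $\rho$ of the times. The vector $RY_t$ satisfies the same conditions, because $A$ and $B$ are cuts. Setting its coordinates in $I$ to zero moves it by at most $r$ and keeps it in $\Sigma$. Lemma 3.3 gives $V_t\ge T-Cr$ at these times. With $T=L+Cr$, the left side of (13) is at least $\rho$ for every $L$. This contradicts Lemma 3.2(c).

Almost all rates in the mixture are thus at most $\lambda^+$. Since their mean is $\lambda^+$, almost all equal $\lambda^+$. So only bottlenecks occur, and (iii) follows from (ii).

(iv) Suppose that $I$ has a regime at $\theta$. By (F1), the trajectory of $I$ started at 0 stays within a bounded distance of the trajectory of that regime. The empirical laws of its spread are therefore tight w.p.1. When Lemma 3.6 is applied to it with $\theta_k=\theta$, no coordinate becomes infinite. Hence the average gradients along all its critical paths tend to $v_I(\theta)$ w.p.1.

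Fix $i\in I$, and put $h_n(\theta)=n^{-1}\mathbb E[F^I_{0,n}(0)_i]$. These functions have a common Lipschitz constant and converge uniformly to $\chi^I_i$. Let $\gamma$ be a Lipschitz curve. By Fubini's theorem, at almost every $s$, the sample functions composed with $\gamma$ are differentiable w.p.1. Each derivative is that of the weight of some critical path. Differentiating under the expectation and using uniform integrability, we get

$$(h_n\circ\gamma)'(s)\to v_I(\gamma(s))^T\gamma'(s)$$

for almost every $s$ such that $I$ has a regime at $\gamma(s)$.

These derivatives also converge weak* to $(\chi_i^I\circ\gamma)'$. The two limits agree almost everywhere on the measurable set where the pointwise limit exists. At a bottleneck, $\chi_i^I=\chi_1$, and two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. There are finitely many subnetworks, so (4) holds for $\mathcal B$.

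The same argument with Lebesgue measure on $\Theta$ gives $\mathcal B(\theta)\subset\{\nabla f(\theta)\}$ almost everywhere. By (iii), both $\mathcal B$ and $D$ equal $\{\nabla f\}$ almost everywhere. Since $D$ has convex values and a closed graph, $\partial f\subset D\subset\mathcal B$ in the interior.

Finally, let $p>1$. By stationarity and (F1), $X_n/n$ has the same deterministic limit along all residue classes modulo $p$. Truncate a critical path at the last multiple of $p$. This changes its weight and gradient by $o(n)$ and leaves a critical path of the grouped network. Along a subsequence, the truncated paths end at a fixed node $j$, and necessarily $\chi_j(\theta)=\chi_1(\theta)$. The proof above applies to $j$ and gives the same polytope. □

The uniform law required in Ref. 1 now follows from a comparison of rates, similar in form to the saturation rule of Ref. 24.

**Corollary 3.2.** In addition to Assumptions 3.1–3.3, suppose that

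$$\lambda^+(\varnothing,M)<\lambda^-(M,[m]) \tag{14}$$

for every $\theta$ and every nontrivial cut $M$. Then $f$ is continuously differentiable and, w.p.1,

$$\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{g\in G_n(\theta)}\|g-\nabla f(\theta)\|=0.$$

In particular, $S$ is the set of ordinary stationary points of $f$ on $\Theta$.

**Proof.** Fix $\theta$. The vector $\chi$ is constant, since otherwise (F3) shows that its top level set violates (14). Let $\delta>0$ be a lower bound for the margins in (14). Put $d_L=\max_I\|F^I_{0,L}(0)-L\chi^I\|$, so that $\mathbb Ed_L=o(L)$.

For a trajectory at $\theta_k$, let $Z_t$ indicate a gap exceeding $2K_{t,t+L}$ at some nontrivial cut. By (F1) and (F3),

$$\operatorname{sp}(X_{t+L})-\operatorname{sp}(X_t)\le-\delta LZ_t+2d_L(\sigma^t\omega)+2\|\theta_k-\theta\|K_{t,t+L}.$$

Sum over $t$ as in (13). The mass that the mixture in Lemma 3.6 gives to proper subnetworks is at most $2\mathbb Ed_L/(\delta L)$ for every $L$, and hence is zero. By Lemma 3.5, $D(\theta)$ is a singleton for all $\theta$. Since $D$ has a compact graph, it is continuous. It equals $\nabla f$ almost everywhere, so $f$ is continuously differentiable. Compactness of $\Theta$ gives uniform convergence. □

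**Remark 3.1.** Consider (2) with nonnegative service times of positive means. A cut containing a whole station contains all stations. A nontrivial cut therefore consists of some of the last coordinates of each station, but never all of them. Its upper subnetwork does not move. Its lower subnetwork is a cycle of the same kind with fewer servers, and has positive rates. So (14) holds. Under Assumptions 3.1–3.3, IPA is uniformly strongly consistent for these networks, whether or not any station ever idles.

## 4. Two Counterexamples

In general, $\mathcal B$ cannot be replaced by $\partial f$ in Corollary 3.1.

**Example 4.1.** Let $\Theta=[-1,1]$, $c=0$, $w_t=\theta+2U_t-1$, and $W_n=w_1+\dots+w_n$. Let nodes 2 and 3 accumulate $W_n$ and $-W_n$, and let node 1 compute

$$X_{n,1}=\min\{W_n,\max(-W_n,W_n-20)\}.$$

Assumptions 3.1–3.3 hold, and $f(\theta)=\theta$. On $\{W_n>0\}$, however, $f_n$ is V-shaped, with its minimum at the point $\vartheta_n$ where $W_n=10$. We have $\vartheta_n\to0$ and $W_{n+1}(\vartheta_n)\ge8$ for large $n$. Start at such a $\vartheta_n$, and spend enough small steps at each successive horizon. The iterates follow the points $\vartheta_n$ and converge to 0, where $f'=1$.

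By Theorem 3.1(iv), such traps are confined to a deterministic null set. Without Assumption 3.3, the limiting field can vanish everywhere.

**Theorem 4.1.** There are a network with $R^2=R$ and no nontrivial cut, bounded stationary ergodic durations affine in $\theta\in[0,1]$, a linear cost, and $\alpha>0$ with the following property. The limiting function is $f(\theta)=-\alpha\theta$, but w.p.1 the left derivatives satisfy
$$\limsup_{n\to\infty}f'_n(\theta-)\ge\alpha$$
at all points of a fixed dense set.

**Proof.** *Programs as networks.* Consider finitely many registers, initially zero and always truncated to $[-100,100]$. An instruction replaces a register by a min-max expression in terms $a$ or $a\pm(\text{register})$, with $a$ affine in $\theta$. We use finitely many shapes of instruction and bounded coefficients.

One network can execute all of them. Take a reference node $x_*$, which stays at zero, and two nodes for each register, holding its value and its negative. If $H^l$ is the map for shape $l$, let $F_i$ be the truncation of $\max_l\min(H^l_i,x_*+s_l)$ to $[x_*-100,x_*+100]$. The duration $s_l$ is $100$ for the selected shape and $-100$ for the others. All constants are supplied as durations. Then $Rx=x_*\mathbf 1$, so there is no nontrivial cut, and $\chi=0$.

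*The program.* We use a register $y$, held by node 1, registers $z_0,\dots,z_3$, and scratch registers. Write $\theta=\sum_j d_j4^{-j}$ in base 4. Put $\epsilon_j=16\cdot2^{-j}$ and

$$Z_a^j(\theta)=\sum_{l\le j,\ l\equiv a\ (\mathrm{mod}\ 4)}\big((d_l-1)\bmod4\big)\,\epsilon_l\le48.$$

The routine Load$(j)$ performs, for each $a$ and each $s\in4^{-j}\mathbb Z\cap[0,1)$,

$$z_a\leftarrow\max\big\{z_a,\ \min\big(Z_a^j(s),\ T(\theta-s),\ T(s+4^{-j}-\theta)\big)\big\},\qquad T=200\cdot4^j.$$

The two products are formed by repeated addition in two scratch registers, whose truncation is harmless. Let $C_j$ be the number of instructions used, and choose $l_j$ with $\sum_jC_j2^{-l_j}<\infty$.

The routine Correct$(j)$, with $a=j\bmod4$, replaces $y$ by the truncation to $[-\epsilon_j/4,\epsilon_j/4]$ of

$$\min_Z\max\{y-2^{-j}d_j(Z),\ |z_a-Z|-\epsilon_j/2\}. \tag{15}$$

Here $Z$ runs over the possible values of $Z_a^j$, and $d_j(Z)$ is the digit that $Z$ encodes. This takes $O(2^{j/2})$ instructions.

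The program runs in rounds $N,N+1,\dots$, with $N$ a Haar-distributed 2-adic integer. Round $N$ first performs $y\leftarrow y+\theta$. It then runs Correct$(j)$, in increasing order, for all $j\ge1$ with $2^j\mid N$. Finally, it runs Load$(j)$ for all $j$ with $2^{l_j}\mid N$. Rounds have a finite mean length $1/\rho$. The tower over the ergodic map $N\mapsto N+1$ therefore gives a stationary ergodic sequence of instructions.

*Behavior at special parameters.* Let $\theta^*$ have $d_j=1$ for all $j\ge J$, for some $J$. Such points form a countable dense set. Load$(j)$ never raises $z_a$ above $Z_a^j(\theta)$, even if it is entered midway at time zero. Near $\theta^*$, a complete Load$(J)$ raises $z_a$ to $Z_a^J(\theta^*)$. From then on, over any finite horizon, $z_a=Z_a^J(\theta^*)$ for all $\theta$ close enough to $\theta^*$.

This value is within $\epsilon_j/5$ of $Z_a^j(\theta^*)$ when $a=j\bmod4$. Distinct values of $Z$ in (15) differ by at least $\epsilon_j$. So the second term in (15) is below $-\epsilon_j/4$ for the correct $Z$ and above $\epsilon_j/4$ for all others. Thus Correct$(j)$ simply subtracts $2^{-j}d_j(\theta^*)$ and truncates. In particular, the left derivative of $y$ at $\theta^*$ stays bounded below after loading.

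Compare $y$ at $\theta^*$ with $y^*=\sum_l r_ld_l4^{-l}$, where $r_l\le2^l$ counts the additions of $\theta$ since Correct$(l)$ was last scheduled. The sequence $y^*$ undergoes the same additions and subtractions. Just after Correct$(j)$, it lies in $[0,3\cdot2^{-j}]$. At the end of the first round after loading with $2^j\mid N$, we therefore have $|y-y^*|\le7\cdot2^{-j}$.

The next $2^{j-2}-1$ rounds run Correct$(i)$ only for $i\le j-3$. Since $7\cdot2^{-j}<2^{-i}$, all their truncations of $y$ are strictly inactive. The left derivative of $y$ thus increases by $2^{j-2}-1$. This happens within $(5/4)2^j+O(1)$ rounds of the start, so $\limsup_n y'_n(\theta^*-)/n\ge\rho/5$. Take $\alpha=\rho/10$ and $c(\theta)=-\alpha\theta$. □

**Remark 4.1.** In this example, $D(\theta)\supset[-\alpha,\alpha]$ for every $\theta$, and the algorithm can stall anywhere. Choose a point $\theta^*$ of the dense set just to the right of $\theta_1<1$. For infinitely many $n$, the piecewise affine function $f_n$ has positive slope on an interval $(\theta^*-r_n,\theta^*)$. Use only these horizons, one-sided derivatives for $g_k$, and moves shorter than $\min(r_n,1/n)$. Keep each horizon until its stepsizes sum to at least one. Assumption 2.3 holds, yet the iterates never pass $\theta^*$.

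## 5. Conclusions

For the cycle time of a min-max-plus system, densities for the controlled durations can replace both convexity and regeneration. The limits of IPA form a conservative field, described by finitely many bottleneck slopes. Gradient descent then converges in the sense of Theorem 2.1, with horizons growing arbitrarily slowly. Under the saturation condition (14), the limiting function is continuously differentiable and the uniform law of Ref. 1 holds. The counterexamples show that Assumption 3.3 cannot be dropped and that the bottleneck polytope cannot be replaced by the Clarke generalized gradient.

The results do not cover mean delays and give no rates of convergence. For $d>1$, the statement about all accumulation points still needs a condition on critical values, as it does in Ref. 1; the time-averaged statement needs none.

## References

1. Shapiro, A., and Wardi, Y., *Convergence Analysis of Gradient Descent Stochastic Algorithms*, Journal of Optimization Theory and Applications, Vol. 91, pp. 439–454, 1996.
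2. Glasserman, P., and Yao, D. D., *Monotone Structure in Discrete-Event Systems*, Wiley, New York, 1994.
3. Gunawardena, J., *Min-Max Functions*, Discrete Event Dynamic Systems, Vol. 4, pp. 377–407, 1994.
4. Wardi, Y., and Hu, J. Q., *Strong Consistency of Infinitesimal Perturbation Analysis for Tandem Queueing Networks*, Discrete Event Dynamic Systems, Vol. 1, pp. 37–59, 1991.
5. Hu, J. Q., *Convexity of Sample Path Performance and Strong Consistency of Infinitesimal Perturbation Analysis Estimates*, IEEE Transactions on Automatic Control, Vol. 37, pp. 258–262, 1992.
6. Robinson, S. M., *Convergence of Subdifferentials under Strong Stochastic Convexity*, Management Science, Vol. 41, pp. 1397–1401, 1995.
7. Glasserman, P., *Regenerative Derivatives of Regenerative Sequences*, Advances in Applied Probability, Vol. 25, pp. 116–139, 1993.
8. Heidergott, B., *Max-Plus Linear Stochastic Systems and Perturbation Analysis*, Springer, New York, 2006.
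9. Shapiro, A., and Wardi, Y., *Nondifferentiability of the Steady-State Function in Discrete Event Dynamic Systems*, IEEE Transactions on Automatic Control, Vol. 39, pp. 1707–1711, 1994.
10. Tian, L., and Royset, J. O., *Lipschitzian SLLNs for Random Functions*, arXiv:2607.20411, 2026.
11. Le, T., *Graphical Stability of Set-Valued Integrals under Measure Perturbations*, arXiv:2607.19035, 2026.
12. Bolte, J., Pauwels, E., and Vaiter, S., *Automatic Differentiation of Nonsmooth Iterative Algorithms*, arXiv:2206.00457, 2022.
13. Dai, J. G., *On Positive Harris Recurrence of Multiclass Queueing Networks: A Unified Approach via Fluid Limit Models*, Annals of Applied Probability, Vol. 5, pp. 49–77, 1995.
14. Aizenman, M., and Wehr, J., *Rounding Effects of Quenched Randomness on First-Order Phase Transitions*, Communications in Mathematical Physics, Vol. 130, pp. 489–528, 1990.
15. Lemmens, B., and Nussbaum, R., *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, Cambridge, 2012.
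16. Bolte, J., and Pauwels, E., *Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning*, Mathematical Programming, Vol. 188, pp. 19–51, 2021.
17. Benaïm, M., Hofbauer, J., and Sorin, S., *Stochastic Approximations and Differential Inclusions*, SIAM Journal on Control and Optimization, Vol. 44, pp. 328–348, 2005.
18. Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D., *Stochastic Subgradient Method Converges on Tame Functions*, Foundations of Computational Mathematics, Vol. 20, pp. 119–154, 2020.
19. Bolte, J., Pauwels, E., and Ríos-Zertuche, R., *Long Term Dynamics of the Subgradient Method for Lipschitz Path Differentiable Functions*, arXiv:2006.00098, 2020.
20. Vincent, J. M., *Some Ergodic Results on Stochastic Iterative Discrete Events Systems*, Discrete Event Dynamic Systems, Vol. 7, pp. 209–232, 1997.
21. Bousch, T., and Mairesse, J., *Finite-Range Topical Functions and Uniformly Topical Functions*, Dynamical Systems, Vol. 21, pp. 73–114, 2006.
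22. Merlet, G., *Cycle Time of Stochastic Max-Plus Linear Systems*, Electronic Journal of Probability, Vol. 13, pp. 322–340, 2008.
23. Gromov, M., *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, Boston, 1999.
24. Baccelli, F., and Foss, S., *On the Saturation Rule for the Stability of Queues*, Journal of Applied Probability, Vol. 32, pp. 494–507, 1995.
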